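\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Heteroclinic cycles, synchrony and the Kupka--Smale property\\
in discrete neural fields with a generic activation function}
\author{Claude}
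\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the discrete neural-field equation $\dot x=-x+\sigma(Wx+b)$ can support heteroclinic cycles, a standard template for sequential brain activity. The weights and biases are fixed, and only the activation function shared by all populations is varied. For every network, and for almost every $\sigma$ in a family of random analytic functions, we show that each heteroclinic cycle between equilibria has a connection inside a synchrony subspace. If $W$ is irreducible and the network has no synchrony subspace, we prove that the system is almost surely Kupka--Smale: its equilibria and periodic orbits are hyperbolic, and all connections between them are transverse. Under the same assumptions, this property holds for a residual set of $C^r$ sigmoids. In the other direction, for every smooth sigmoid, three pairs of identical populations can be wired to carry an asymptotically stable union of heteroclinic cycles that survives all $C^1$-small changes of the sigmoid. The main tool is the algebraic independence of the high derivatives of a generic activation function.
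\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Neural activity often passes through a reproducible sequence of metastable states. A widely used description identifies these states with saddle equilibria and the transitions with heteroclinic orbits \cite{AZR,RHVA}. A sequence that repeats itself is then a heteroclinic cycle.

Such cycles are fragile. By the theorem of Kupka and Smale \cite{Kupka,Smale}, a generic vector field has none. They persist in Lotka--Volterra systems and in symmetric systems because these have invariant subspaces, inside which a connection can run from a saddle to a sink \cite{Krupa}. The population equations of Wilson--Cowan and Amari \cite{WC,Amari} have no built-in invariant coordinate planes, and the cycles of Chossat and Krupa \cite{CK} belong to a regularized Hopfield system with invariant faces. However, population equations form a very thin class of vector fields, about which the Kupka--Smale theorem says nothing. Their special form might protect connections in some other way.

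Bolelli, Greco and Prandi \cite{BGP} recently approached this question from two sides. They exclude cycles when $n$ independent on--off patterns, subject to a positivity condition, are prescribed as equilibria of $n$ populations. They also approximate a heteroclinic target by a large neural field, and give conditions under which the cycle turns into a periodic orbit. Both results suggest that cycles are exceptional in neural fields. They leave open whether this is so for arbitrary networks and arbitrary equilibria, and what a network needs in order to keep a cycle.

\subsection{Discrete neural-field formulation}

As in \cite{BGP}, we consider $n$ populations governed by
\begin{equation}\label{eq:NF}
 \dot x=f(x),\qquad f(x)=-x+\sigma(Wx+b),\qquad x\in\R^n,
\end{equation}
where the scalar activation function $\sigma$ acts componentwise. This is also the standard continuous-time recurrent neural network. The response function of a population is never known exactly, so we ask which features of \eqref{eq:NF} survive a small change of $\sigma$. We fix $(W,b)$ and draw $\sigma$ from a family of random analytic functions, which can be concentrated arbitrarily close to any sigmoid.

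Some networks have invariant subspaces that do not depend on $\sigma$. These are the \emph{synchrony subspaces}, on which populations with equal biases and matching input weights have equal activity. Our first main result, Theorem~\ref{thm:cycles}, shows that they are indispensable. For every $(W,b)$, almost surely, each heteroclinic cycle between equilibria has a connection in a synchrony subspace. In particular there is almost surely no such cycle if the biases are pairwise distinct. Nothing is assumed about the size, signs or rank of $W$, or about the position of the equilibria.

Our second main result, Theorem~\ref{thm:KS}, is a Kupka--Smale theorem for \eqref{eq:NF}. If $W$ is irreducible and there is no synchrony subspace, then almost surely all equilibria and periodic orbits are hyperbolic and all connections between them are transverse. Both theorems concern typical activation functions. They make no claim about an individually prescribed one, such as $\tanh$.

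\subsection{Genericity with a single scalar function}

Generic transversality has been proved in several structured classes, including scalar parabolic equations \cite{BJR} and bidirectional cyclic feedback systems \cite{CZ}. Generic properties of coupled cell networks are studied by Joly \cite{Joly} and by Stewart \cite{Stewart}, who relates the rigidity conjectures for periodic states to a network analogue of the Kupka--Smale theorem. These works perturb by functions of several variables, and a recurring step is to localize a perturbation near one point of an orbit. With fewer variables generic transversality can fail, as Pol\'a\v cik showed for $u_t=\Delta u+f(u)$ \cite{Polacik}. For neural networks, genericity results have remained scarce \cite{Cessac}.

In \eqref{eq:NF} such localization is impossible. A change of $\sigma$ near a level $s$ acts on every population each time its input passes through $s$, possibly infinitely often, and we must show that these effects do not cancel. We use the fact that the high derivatives of a generic $\sigma$ at distinct points are algebraically independent. This idea comes from Le Gal's strongly transcendental functions in o-minimal geometry \cite{LeGal}. A linear independence property of activation functions plays a related role in the identifiability theorem of Albertini and Sontag \cite{AS}. When the input of one population crosses $s$, the input of a neighboring population is at some other level, and we show that this second level tells the passages apart. A cancellation then forces a polynomial identity along the linearized flow, which we rule out using Cartan's classification of irreducible linear Lie algebras of infinite type.

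\subsection{Application to sequential cognitive states}

We apply the theory to two three-state models discussed in \cite{BGP}. Three mutually inhibiting populations never carry a heteroclinic cycle that is robust to changes of the sigmoid (Corollary~\ref{cor:three}). With six populations, every smooth sigmoid realizes the cycle of the Lotka--Volterra model of focused attention meditation, with exact and robust connections (Theorem~\ref{thm:six}). Synchrony is a known source of robust cycles in coupled cell systems whose coupling functions can be designed freely \cite{AADF,Field,GS}. In our construction the nonlinearity is given, and only the weights and biases are chosen.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the terminology and the notion of genericity. Section~\ref{sec:sens} shows that a change of the activation function moves connections and Floquet multipliers. Section~\ref{sec:main} states and proves the main theorems, and Section~\ref{sec:case} contains the case study. Two elementary arguments used there are given in the Supplementary Material.

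\section{Preliminaries}\label{sec:prelim}

\subsection{Connections and heteroclinic cycles}\label{sec:conn}

A \emph{critical element} is an equilibrium or a nonconstant periodic orbit. A \emph{connection} is an orbit that is not a critical element and converges to a critical element in each time direction. It is \emph{transverse} if both ends are hyperbolic and the unstable manifold of the first meets the stable manifold of the second transversally along it. A system is \emph{Kupka--Smale} if all critical elements are hyperbolic and all connections are transverse.

A \emph{heteroclinic cycle} is a finite closed chain of connections between equilibria. We include homoclinic orbits as chains of length one. If $\ind p$ denotes the dimension of $W^u(p)$, a transverse connection from an equilibrium $p$ to an equilibrium $q$ satisfies
\begin{equation}\label{eq:index}
 \ind p>\ind q .
\end{equation}
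Hence every heteroclinic cycle has a connection that is not transverse.

Along a solution $x(t)$, put $A(t)=Df(x(t))$, and let $\Phi(t,t')$ be the solution operator of $\dot\xi=A\xi$. An \emph{adjoint solution} is a row vector $\psi(t)$ with $\dot\psi=-\psi A$.

We recall Melnikov's criterion, see for instance \cite{Palmer}. Let $x$ connect two hyperbolic critical elements. A covector annihilating $TW^u+TW^s$ at $x(0)$ is the initial value of an adjoint solution $\psi$ that decays exponentially as $t\to\pm\infty$. If $f$ depends smoothly on finitely many parameters $\theta_k$, the two invariant manifolds sweep out manifolds in $(x,\theta)$-space. Their tangent vectors above $\partial/\partial\theta_k$ are given by solutions $\xi^\mp$ of $\dot\xi=A\xi+\partial_{\theta_k}f$ that grow at most linearly as $t\to\mp\infty$. Thus
\begin{equation}\label{eq:melnikov}
 \psi(0)\bigl(\xi^-(0)-\xi^+(0)\bigr)=\int_\R\psi(t)\,\partial_{\theta_k}f(x(t))\,dt .
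\end{equation}
The swept manifolds are therefore transverse if, for each such $\psi\ne0$, one of these integrals is nonzero.

\subsection{Neural-field equations and synchrony}

A \emph{network} is any pair $(W,b)\in\R^{n\times n}\times\R^n$. The matrix $W$ is \emph{irreducible} if the graph with an edge $j\to i$ whenever $W_{ij}\neq0$ is strongly connected. The inputs $y=Wx+b$ satisfy
\begin{equation}\label{eq:y}
 \dot y=-y+b+W\sigma(y).
\end{equation}
A \emph{bounded solution} is one that is defined and bounded on all of $\R$. It is determined by its inputs, since
\begin{equation}\label{eq:xy}
 x(t)=\int_{-\infty}^te^{t'-t}\sigma(y(t'))\,dt'.
\end{equation}
The following notions are standard for weighted networks, see \cite{AD}.

\begin{definition}
A partition of $\{1,\dots,n\}$ is \emph{balanced} if, whenever $i$ and $j$ lie in the same class,
\[
 b_i=b_j\qquad\text{and}\qquad\sum_{k\in C}W_{ik}=\sum_{k\in C}W_{jk}\quad\text{for every class }C .
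\]
If some class has at least two elements, the space of vectors that are constant on the classes is called a \emph{synchrony subspace}.
\end{definition}

A synchrony subspace is invariant for every $\sigma$. The restriction of \eqref{eq:NF} to it is the equation of the \emph{quotient network}, whose weights are the sums above. A \emph{symmetry} is a permutation $\pi$ with $W_{\pi(i)\pi(j)}=W_{ij}$ and $b_{\pi(i)}=b_i$. Its orbits form a balanced partition, so a network without synchrony subspaces has no nontrivial symmetry.

\subsection{Generic activation functions}\label{sec:random}

A \emph{sigmoid} is a bounded $C^1$ function with positive derivative. For $1\le r\le\infty$, let $\mathcal A^r$ be the space of $C^r$ sigmoids. Convergence in $\mathcal A^r$ means uniform convergence on $\R$, together with uniform convergence on compact sets of the derivatives up to order $r$. This is a Baire space, being a $G_\delta$ subset of a Fr\'echet space. We say that a network has \emph{robust heteroclinic cycles} if \eqref{eq:NF} has a heteroclinic cycle for all $\sigma$ in a nonempty open subset of some $\mathcal A^r$.

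Fix a real-analytic sigmoid $\sigma_0$. It extends to an injective holomorphic function on a neighborhood $\mathcal D$ of $\R$ that is invariant under conjugation. For $\sigma_0=\tanh$, one can take the strip $|\operatorname{Im}s|<\pi/2$. Set
\begin{equation}\label{eq:random}
 \sigma_\theta=\sum_{k\ge0}\theta_kh_k,\qquad h_k:=\sigma_0^{\,k}.
\end{equation}
The $\theta_k$ are independent and uniformly distributed on compact intervals $I_k$ of positive length, with $\max_{\theta_k\in I_k}|\theta_k|^{1/k}\to0$. Each $\sigma_\theta$ is holomorphic on $\mathcal D$ and bounded on $\R$. If $I_k$ is given by $|\theta_k-\delta_{k1}|\le\varepsilon/k!$ with $\varepsilon$ small, then $\sigma_\theta$ is a sigmoid close to $\sigma_0$. Throughout, \emph{almost surely} refers to $\sigma=\sigma_\theta$, for an arbitrary choice of $\sigma_0$ and $(I_k)$.

\begin{lemma}\label{lem:dense}
A property that holds almost surely holds on a dense subset of each $\mathcal A^r$.
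\end{lemma}

\begin{proof}
Write a given sigmoid as $\Psi\circ\tanh$. On $(-1,1)$ the function $\Psi'$ is positive, integrable and $C^{r-1}$. It can thus be approximated, in $L^1$ and in $C^{r-1}$ on compact sets, by polynomials that are positive on $[-1,1]$. Hence the sigmoids $P\circ\tanh$, with $P$ a polynomial and $P'>0$ on $[-1,1]$, are dense. Take $\sigma_0=\tanh$, and let $I_k$ have length $\varepsilon/k!$ and be centered at the $k$-th coefficient of $P$.
\end{proof}

A \emph{slice} is obtained by freezing the $\theta_k$ with $k>K$. By Fubini's theorem, an event has probability zero if, for some $K$, it is Lebesgue null in every slice. The events below are projections of Borel sets, so they are measurable for the completed measure. This gives parametric transversality in the following form.

\begin{enumerate}[label=\textup{(T)}]
\item Consider a finite-dimensional equation $F(p,\theta)=0$, or the intersection of two manifolds depending on $\theta$, with smooth dependence in each slice. Almost surely, there is no solution that fails to be transverse for fixed $\theta$ but becomes transverse when finitely many $\theta_k$ are included among the variables.
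\end{enumerate}

Indeed, in a slice the solutions that are transverse in the extended sense form a manifold. The solutions in question are the critical points of its projection to the parameters, and Sard's theorem applies. We then take the union over $K$. For stable and unstable manifolds, the hyperbolic critical elements in a slice are first covered by countably many local continuations.

Finally, by the Weierstrass theorem, the $h_k$ span a dense subspace of $C^1(I)$ for each compact interval $I$. A nonzero continuous linear functional on $C^1(I)$ is therefore nonzero on some $h_k$.

\section{Dependence of trajectories on the activation function}\label{sec:sens}

\subsection{Algebraic independence of high derivatives}

Consider the conjugation-invariant sets $\Sigma\subset\mathcal D$ with $m$ elements, a given number of which are real. Listing the real points and the points in the upper half-plane parametrizes these sets by an open subset of $\R^m$. In the same way, the derivatives of $\sigma$ of orders $0,\dots,N-1$ on $\Sigma$ form a vector $\mathcal J(\Sigma)\in\R^{mN}$.

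\begin{lemma}\label{lem:jets}
Let $Z\subset\R^m\times\R^{mN}$ be a real algebraic set of codimension greater than $m$. Almost surely, $(\Sigma,\mathcal J(\Sigma))\notin Z$ for every $\Sigma$.
\end{lemma}

\begin{proof}
Freeze $\theta_k$ for $k\ge mN$. Since $\sigma_0$ is injective and holomorphic, Hermite interpolation on $\sigma_0(\Sigma)$ shows that $(\Sigma,\theta_0,\dots,\theta_{mN-1})\mapsto(\Sigma,\mathcal J(\Sigma))$ is a diffeomorphism. The preimage of $Z$ is a finite union of manifolds of dimension less than $mN$. Its projection to the parameters is null.
\end{proof}

For a finite set $\Sigma\subset\mathcal D$ and a finitely generated field $\K\subset\C$, let $\K_N$ be the field generated over $\K$ by the numbers $\sigma^{(l)}(s)$ with $s\in\Sigma$ and $0\le l\le N$. We put $\K_{-1}=\K$. The next definition and lemma adapt \cite{LeGal} to complex points and random functions.

\begin{definition}
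The function $\sigma$ is \emph{free} if, for all such $\Sigma$ and $\K$ and all sufficiently large $N$, the numbers $\sigma^{(N)}(s)$, $s\in\Sigma$, are algebraically independent over $\K_{N-1}$.
\end{definition}

\begin{lemma}\label{lem:free}
Almost surely, $\sigma$ is free.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:jets} to the countably many sets $\R^m\times Z'$ with $Z'$ defined over $\mathbb Q$ and of codimension greater than $m$. Almost surely, for all $\Sigma$ and $N$, the entries of $\mathcal J(\Sigma)$ then generate a field of transcendence degree at least $mN-m$.

To prove freeness we may enlarge $\Sigma$ to a conjugation-invariant set, say with $m$ elements. The transcendence degree $t_N$ of $\K_N$ over $\mathbb Q$ satisfies $t_N\ge mN$ and $t_N-t_{N-1}\le m$. So $t_N-mN$ is a nonincreasing sequence of nonnegative integers, and $t_N-t_{N-1}=m$ for large $N$.
\end{proof}

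Let $r\ge-1$. A holomorphic function $F$ \emph{has order $r$} if, for each point $t_0$ of its domain, there are $\Sigma$ and $\K$ such that $F^{(N)}(t_0)\in\K_{N+r}$ for all $N\ge0$. It then also has every larger order. By the rules of differentiation:
\begin{itemize}
\item sums, products, quotients, compositions and local inverses of functions of order $r$ have order $r$, and their derivatives have order $r+1$;
\item $\sigma^{(r)}$ has order $r$, while constants and exponentials have order $-1$;
\item the components of solutions of \eqref{eq:NF} and \eqref{eq:y} have order $-1$;
\item solutions of a linear differential equation whose coefficients and forcing have order $r+1$ have order $r$.
\end{itemize}
In particular, $\Phi(\cdot,0)$ and all adjoint solutions have order $0$.

\begin{lemma}\label{lem:key}
Let $\sigma$ be free and $r\ge0$. On a disc, let $c_1,\dots,c_p$ and $\alpha_1,\dots,\alpha_p$ have order $r-1$, where the $\alpha_a$ are pairwise distinct nonconstant functions with values in $\mathcal D$. If $\sum_ac_a\,\sigma^{(r)}(\alpha_a)$ has order $r-1$, then all $c_a$ vanish identically.
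\end{lemma}

\begin{proof}
Outside a discrete set of points $t_0$, the values $\alpha_a(t_0)$ are distinct and $\alpha_a'(t_0)\ne0$. Fix such a point. Choose $\Sigma$ and $\K$ that serve all the functions involved, with $\alpha_a(t_0)\in\Sigma$. Differentiating $N\ge1$ times gives
\[
 \sum_ac_a(t_0)\,\alpha_a'(t_0)^N\,\sigma^{(N+r)}(\alpha_a(t_0))\in\K_{N+r-1}.
\]
The coefficients $c_a(t_0)\alpha_a'(t_0)^N$ belong to the same field. For large $N$, freeness forces them to vanish.
\end{proof}

When $\sigma$ is holomorphic on $\mathcal D$, a bounded solution extends to a bounded holomorphic function on a strip around $\R$, with inputs in a compact subset of $\mathcal D$. The solutions of the linearized equations extend to the same strip. We use these extensions without further comment.

\subsection{Equilibria and synchronized populations}

The next proposition is a version for \eqref{eq:NF} of the principle that persistent synchrony is balanced, see \cite{Stewart}.

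\begin{proposition}\label{prop:sync}
For every network, almost surely:
\begin{enumerate}
\item all equilibria are hyperbolic;
\item along every bounded solution that lies in no synchrony subspace, the functions $y_1,\dots,y_n$ are pairwise distinct.
\end{enumerate}
\end{proposition}

\begin{proof}
Given a bounded solution, group the populations whose inputs coincide for all times, and write $W_{iC}=\sum_{k\in C}W_{ik}$ for each class $C$. Let $C_1,\dots,C_m$ be the classes with constant input, and $s_1,\dots,s_m$ their distinct values. Call the other classes moving.

Apply Lemma~\ref{lem:key} with $r=0$ to \eqref{eq:y}. For a moving class $C$, it gives $W_{iC}=0$ if $y_i$ is constant, and $W_{iC}=W_{jC}$ if $y_i\equiv y_j$. Choosing $i_l\in C_l$, we obtain
\begin{align}
 s_l&=b_{i_l}+\sum_{l'=1}^mW_{i_lC_{l'}}\,\sigma(s_{l'}),&&l=1,\dots,m,\label{eq:rest}\\
 0&=b_i-b_j+\sum_{l=1}^m(W_{iC_l}-W_{jC_l})\,\sigma(s_l)&&\text{whenever }y_i\equiv y_j.\label{eq:extra}
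\end{align}
In the space of points and jets, \eqref{eq:rest} expresses the $m$ points in terms of the jets. Adding any nontrivial polynomial equation in the jets therefore gives a set of codimension greater than $m$. There are finitely many possible partitions and choices of constant classes. By Lemma~\ref{lem:jets}, almost surely all coefficients in \eqref{eq:extra} vanish for every bounded solution. (For $m=0$ this is immediate.) The partition is then balanced, and (ii) follows from \eqref{eq:xy}.

At an equilibrium, let $\lambda_k$ be the eigenvalues of $-\Id+\diag(\sigma'(y))W$. The product $\prod_{k,l}(\lambda_k+\lambda_l)$ is a polynomial in the slopes $\sigma'(s_1),\dots,\sigma'(s_m)$. It is nonzero when all slopes are zero, and it vanishes if the equilibrium is not hyperbolic. The same argument proves (i).
\end{proof}

\subsection{Separating the passages through a level}

The rest of this section is deterministic and uses the following assumption.
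\begin{enumerate}[label=\textup{(H)}]
\item The function $\sigma$ is free, $W$ is irreducible, and $x$ is a nonconstant bounded solution whose inputs $y_1,\dots,y_n$ are pairwise distinct.
\end{enumerate}
We denote the rows of $W$ by $\ell_1,\dots,\ell_n$.

\begin{lemma}\label{lem:moving}
No $y_i$ is constant. If $\ell_i$ and $\ell_j$ are linearly independent, then $\dot y_i/\dot y_j$ is not constant.
\end{lemma}

\begin{proof}
Suppose that $\lambda y$ is constant for a row vector $\lambda$. Then $\lambda W\sigma(y)$ is constant by \eqref{eq:y}, so Lemma~\ref{lem:key} gives $(\lambda W)_k=0$ whenever $y_k$ is nonconstant. Thus no edge leads from a population with nonconstant input to one with constant input. Some input is nonconstant by \eqref{eq:xy}, so all are, by irreducibility. Hence $\lambda W=0$ whenever $\lambda y$ is constant, which gives the second claim.
\end{proof}

The next lemma says that the plane curve traced by two inputs determines the populations and the time, up to a symmetry.

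\begin{lemma}\label{lem:overlap}
Let $\ell_i$ and $\ell_j$ be linearly independent. Suppose that, on a disc, a holomorphic function $\tau$ satisfies $y_{i'}\circ\tau=y_i$ and $y_{j'}\circ\tau=y_j$ for some $i',j'$. Then $\tau(t)=t+c$ for a constant $c$, and there is a symmetry $\pi$ with $y_{\pi(k)}\circ\tau=y_k$ for all $k$.
\end{lemma}

\begin{proof}
Shrink the disc so that $\dot\tau$ and all $\dot y_k$ have no zeros. Locally $\tau=y_{i'}^{-1}\circ y_i$, so $\tau$ has order $-1$. Let $\alpha_1,\dots,\alpha_p$ be the distinct functions among the $y_k$ and the $y_k\circ\tau$. Let $\mathcal M$ be the set of those $k$ for which $y_k=y_{\pi(k)}\circ\tau$ for some index $\pi(k)$. Then $i,j\in\mathcal M$, and $\pi$ is well defined and injective on $\mathcal M$.

For $k\in\mathcal M$, equation \eqref{eq:y} gives two expressions
\begin{equation}\label{eq:two}
 \dot y_k=-y_k+b_k+\sum_aP_{ka}\sigma(\alpha_a)
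 =\dot\tau\Bigl(-y_k+b_{\pi(k)}+\sum_a\tilde P_{ka}\sigma(\alpha_a)\Bigr).
\end{equation}
Here $P_{ka}=W_{kl}$ if $\alpha_a=y_l$, $\tilde P_{ka}=W_{\pi(k)l}$ if $\alpha_a=y_l\circ\tau$, and the remaining entries are zero. Differentiating both expressions and subtracting, we find
\[
 \frac{\ddot\tau}{\dot\tau}+1-\dot\tau=\sum_a\frac{P_{ka}-\dot\tau\tilde P_{ka}}{\dot y_k}\,\dot\alpha_a\,\sigma'(\alpha_a).
\]
The left-hand side does not depend on $k$. Applying Lemma~\ref{lem:key} with $r=1$ to the difference of two such identities, we obtain a vector function $\lambda(t)$ such that the rows of $P$ and $\tilde P$ satisfy
\[
 P_k-\dot\tau\tilde P_k=\dot y_k\,\lambda\qquad\text{for all }k\in\mathcal M .
\]
If $\dot\tau$ were nonconstant, the polynomial $(P_i-z\tilde P_i)\wedge(P_j-z\tilde P_j)$ would vanish for infinitely many $z$, and hence at $z=0$. This contradicts the independence of $\ell_i$ and $\ell_j$. So $\dot\tau$ is constant. Then $\dot y_i\lambda$ and $\dot y_j\lambda$ are constant, and $\lambda=0$ by Lemma~\ref{lem:moving}.

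Now \eqref{eq:two} reduces to $-y_k+b_k=\dot\tau(-y_k+b_{\pi(k)})$. Therefore $\dot\tau=1$, $b_k=b_{\pi(k)}$ and $P_k=\tilde P_k$. The last equality shows that $l\in\mathcal M$ whenever $k\in\mathcal M$ and $W_{kl}\ne0$. By irreducibility $\mathcal M$ contains every population, and then $P_k=\tilde P_k$ says that $W_{kl}=W_{\pi(k)\pi(l)}$.
\end{proof}

A \emph{branch} is a pair $(i,\tau)$, where $\tau$ is holomorphic on a disc and $y_i(\tau(s))=s$. A finite family of branches $(i_a,\tau_a)$ on a common disc is \emph{separated} if there are no indices $a\ne a'$, constant $c$ and symmetry $\pi$ such that
\begin{equation}\label{eq:sep}
 \tau_{a'}=\tau_a+c\qquad\text{and}\qquad y_{\pi(k)}\circ\tau_{a'}=y_k\circ\tau_a\quad\text{for all }k.
\end{equation}
For distinct branches, \eqref{eq:sep} cannot hold with $c=0$, because the inputs are distinct. If it holds with a real $c\neq0$, then $y_{\pi(k)}(t+c)=y_k(t)$ for all real $t$ by analytic continuation. In that case $x$ is periodic, and $c$ is a period if $\pi$ is the identity.

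\begin{lemma}\label{lem:local}
Let $(i_a,\tau_a)$ be a separated family and $r\ge1$. Suppose that $\sum_aF_a\circ\tau_a=0$, where
\[
 \dot F_a=\sum_{j=1}^nc_{aj}\,\sigma^{(r)}(y_j)+R_a
\]
and $c_{aj},R_a$ have order $r-1$. Then $c_{aj}=0$ whenever $\ell_{i_a}$ and $\ell_j$ are linearly independent.
\end{lemma}

\begin{proof}
The $\tau_a$ have order $-1$. Differentiating the relation shows that
\[
 \sum_{a,j}\tau_a'\,(c_{aj}\circ\tau_a)\,\sigma^{(r)}(y_j\circ\tau_a)
\]
has order $r-1$. Let $\ell_{i_a}$ and $\ell_j$ be independent, and suppose that $y_j\circ\tau_a=y_{j'}\circ\tau_{a'}$. Lemma~\ref{lem:overlap}, applied to $\tau_{a'}\circ y_{i_a}$, gives \eqref{eq:sep}. Hence $a'=a$, and then $j'=j$. So the argument $y_j\circ\tau_a$ occurs only once in the sum. Group the terms with equal arguments and apply Lemma~\ref{lem:key}.
\end{proof}

\subsection{The Lie algebra of the network}

Put $V=\C^n/\ker W$ and $d=\dim V=\operatorname{rank}W$. We regard the rows $\ell_k$ as linear forms on $V$ and the standard basis vectors $e_k$ as elements of $V$, so that $\ell_i(e_j)=W_{ij}$. The Jacobian acts as $-\Id$ on $\ker W$, and on $V$ as
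\begin{equation}\label{eq:A}
 A=-\Id+\sum_k\sigma'(y_k)N_k,\qquad N_kv:=\ell_k(v)e_k .
\end{equation}
Let $u(t)\in V$ be the class of $\dot x(t)$. Then $\ell_k(u)=\dot y_k$ and $\dot u=Au$, so $u$ never vanishes. Let $\mathfrak g\subset\mathfrak{gl}(V)$ be the complex Lie algebra generated by the $N_k$, and set
\[
 S_{ij}v:=W_{ij}\,\ell_j(v)\,e_i+W_{ji}\,\ell_i(v)\,e_j,\qquad
 \Lambda_{ij}(w,v):=\ell_i(w)\ell_j(v)-\ell_j(w)\ell_i(v).
\]
We call $j$ a \emph{partner} of $i$ if $W_{ij}\neq0$ and $\ell_i,\ell_j$ are linearly independent.

We use Cartan's classification in the following form, proved in \cite{GQS}. \emph{A complex Lie subalgebra of $\mathfrak{gl}(V)$ that acts irreducibly and contains an operator of rank one is $\mathfrak{gl}(V)$, $\mathfrak{sl}(V)$, $\mathfrak{sp}(V,\omega)$ or $\mathfrak{sp}(V,\omega)\oplus\C\Id$, for a symplectic form $\omega$.}

\begin{lemma}\label{lem:lie}
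Assume that $d\ge2$.
\begin{enumerate}
\item Every $i$ has a partner. If $j$ is a partner of $i$ and $S_{ij}$ is scalar, then $d=2$ and $W_{ii}=0$.
\item One of the following two cases occurs.

\emph{Linear case:} $\mathfrak g\supset\mathfrak{sl}(V)$, and either $d\ge3$ or some $W_{kk}\ne0$. We put $G=SL(V)$.

\emph{Symplectic case:} $\mathfrak g=\mathfrak{sp}(V,\omega)$, and we put $G=Sp(V,\omega)$. There are constants $\kappa_k\neq0$ with
\begin{equation}\label{eq:sp}
 \omega(e_k,\cdot)=\kappa_k\ell_k,\qquad\omega(S_{ij}v,w)=\kappa_iW_{ij}\,\Lambda_{ij}(w,v).
\end{equation}
\item Let $\psi(t)\in V^*$ and $\Pi(t)\in\mathfrak{gl}(V)$ solve $\dot\psi=-\psi A$ and $\dot\Pi=[A,\Pi]$. If a polynomial vanishes at $(u,\psi,\Pi)(t)$ for all $t$, then it vanishes at $(gu,\psi g^{-1},g\Pi g^{-1})(t)$ for all $t$ and all $g\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n\geq2$, irreducibility implies that all $\ell_k$ and all $e_k\in V$ are nonzero.

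(i) The populations whose rows are proportional to $\ell_i$ form a proper subset, which receives an edge from some $j$ outside it. By proportionality, $W_{ij}\ne0$. For a partner $j$, the operator $S_{ij}$ has rank one or two, and $\ell_iS_{ij}=W_{ij}W_{ii}\ell_j+W_{ij}W_{ji}\ell_i$. This gives the second claim.

(ii) On a nonzero invariant subspace some $\ell_k$ is nonzero, so the subspace contains $e_k$. Since $N_le_k=W_{lk}e_l$, it contains every $e_l$. Thus $\mathfrak g$ is irreducible and the classification applies. If $d=2$, then $\mathfrak{sl}(V)=\mathfrak{sp}(V,\omega)$, and the two cases are distinguished by the traces $\tr N_k=W_{kk}$. Suppose that $d\ge3$ and $\mathfrak g\subset\mathfrak{sp}(V,\omega)\oplus\C\Id$. The form $\omega(N_k\cdot,\cdot)+\omega(\cdot,N_k\cdot)$ is then a multiple of $\omega$ of rank at most two, so it vanishes and $\mathfrak g=\mathfrak{sp}(V,\omega)$.

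In the symplectic case the form $\omega(N_kv,w)=\ell_k(v)\omega(e_k,w)$ is symmetric, which gives the first identity in \eqref{eq:sp}. It follows that $\kappa_iW_{ij}=-\kappa_jW_{ji}$, which gives the second.

(iii) Let $\partial_0$ and $\partial_k$ be the derivations induced on polynomials by the actions of $-\Id$ and $N_k$. If $p$ vanishes along the solution, so does its time derivative $\partial_0p+\sum_k\sigma'(y_k)\partial_kp$. Polynomials in $u,\psi,\Pi$ have order $0$, so each $\partial_kp$ vanishes along the solution by Lemma~\ref{lem:key}. The vanishing polynomials of bounded degree therefore form a finite-dimensional space invariant under $\mathfrak g$, and hence under the connected group $G$.
\end{proof}

In the symplectic case with $d\ge4$, we will use the following consequence. If $j$ is a partner of $i$, there is a vector $v$ with $S_{ij}v\notin\C v$, and $\omega(S_{ij}v,v)=0$ by \eqref{eq:sp}. By Witt's theorem, at any fixed time,
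\begin{equation}\label{eq:witt}
 \text{for every }w\in u^\perp\setminus\C u\text{ there is }g\in G\text{ with }gu=v\text{ and }gw=S_{ij}v .
\end{equation}

\subsection{Absence of cancellation}

An adjoint solution is \emph{normal} if it annihilates $\ker W$ and $\dot x$. The quantities $\psi\dot x$ and $e^{-t}\psi v$, for $v\in\ker W$, are constant in time. So normality can be checked at one time, and every adjoint solution that tends to zero as $t\to+\infty$ is normal. A nonzero normal solution takes values in $V^*$ and exists only if $d\ge2$.

\begin{lemma}\label{lem:norelation}
If $d\ge2$, there is a population $i$ with the following property. For every separated family $(i_a,\tau_a)_{a=1}^p$ with $i_1=i$, and all nonzero normal adjoint solutions $\psi^1,\dots,\psi^p$,
\[
 \sum_{a=1}^p\frac{\psi^a_{i_a}}{\dot y_{i_a}}\circ\tau_a\not\equiv0 .
\]
\end{lemma}

\begin{proof}
Choose $i$ with $W_{ii}\ne0$ if there is one, and arbitrarily otherwise. Let $j$ be a partner of $i$. Suppose that the sum vanishes, and put $F_a=\psi^a_{i_a}/\dot y_{i_a}$. By \eqref{eq:A},
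\[
 \dot F_a=2F_a-\frac1{\dot y_{i_a}^2}\sum_k\psi^a(S_{i_ak}u)\,\sigma'(y_k).
\]
Lemma~\ref{lem:local} gives $\psi^1(S_{ij}u)=0$. By Lemma~\ref{lem:lie}(iii),
\begin{equation}\label{eq:orbit}
 \psi^1\bigl(g^{-1}S_{ij}\,gu\bigr)=0\qquad\text{for all }g\in G.
\end{equation}

In the linear case, $G$ acts transitively on the pairs formed by a line and a hyperplane containing it. By \eqref{eq:orbit}, $S_{ij}v$ lies in every hyperplane that contains $v$, for every $v\neq0$. So $S_{ij}$ is scalar. Then $d=2$ and $W_{ii}=0$, and all $W_{kk}$ vanish by the choice of $i$. This contradicts the definition of the linear case.

In the symplectic case, $\psi^1$ vanishes on $u^\perp$. This follows from normality if $d=2$, and from \eqref{eq:witt} and \eqref{eq:orbit} if $d\ge4$. The argument does not use the choice of $i$, so it applies to every $\psi^a$. Since $e^{2t}\omega(\cdot,u)$ is an adjoint solution, each $\psi^a$ is a constant multiple of it. By \eqref{eq:sp}, $F_a=C_ae^{2t}$ with $C_a\ne0$. Differentiating the relation gives
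\[
 \sum_a\frac{C_ae^{2t}}{\dot y_{i_a}}\circ\tau_a=0 .
\]
In the time derivative of $C_1e^{2t}/\dot y_i$, the coefficient of $\sigma'(y_j)$ is $-C_1e^{2t}W_{ij}\dot y_j/\dot y_i^2\neq0$. This contradicts Lemma~\ref{lem:local}.
\end{proof}

\begin{proposition}\label{prop:melnikov}
Assume \textup{(H)}. In each of the following cases, with $\psi$ real and not identically zero, the functional
\[
 h\longmapsto\int_J\sum_k\psi_k(t)\,h(y_k(t))\,dt
\]
is nonzero on smooth functions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The interval $J$ is compact, and $\psi$ is a normal adjoint solution on each piece of a finite subdivision of $J$. Either $x$ is not periodic, or the network has no nontrivial symmetry and the length of $J$ is the minimal period of $x$.
\item We have $J=\R$, $x$ is a connection between equilibria, and $\psi$ is an exponentially decaying adjoint solution. Here $h$ can be required to vanish on any given finite set.
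\item We have $J=\R$, $x$ is a connection along which each $y_k$ has infinitely many critical values, and $\psi$ is an exponentially decaying adjoint solution.
\end{enumerate}
\end{proposition}

\begin{proof}
In all cases $d\geq2$. Let $i$ be given by Lemma~\ref{lem:norelation}. For $h$ supported in a small interval of regular values, a change of variables writes the functional as $\int h(s)\varrho(s)\,ds$, where
\begin{equation}\label{eq:density}
 \varrho=\sum_a\epsilon_a\,\frac{\psi_{i_a}}{\dot y_{i_a}}\circ\tau_a,\qquad\epsilon_a=\operatorname{sign}\tau_a',
\end{equation}
and the sum runs over the real branches with values in $J$.

\emph{Cases (a) and (b).} Choose a value $s_0$ taken by $y_i$ at a time where $\psi\ne0$. We may avoid countably many values: the critical values of the $y_k$, their values or limits at the ends of $J$ and at the subdivision points, and the given finite set. Near $s_0$, the sum \eqref{eq:density} is then finite. Its branches are separated, by the observation following \eqref{eq:sep}. Discard the branches on which $\psi=0$ and absorb the signs into the adjoint solutions. Lemma~\ref{lem:norelation} shows that $\varrho\not\equiv0$.

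\emph{Case (c).} The sum may now be infinite. We reduce it to a finite one by continuing it around a critical value.

On the two limiting critical elements, the inputs have only finitely many critical values. Choose a critical value $s_0$ of $y_i$ along $x$ that is not among them. By compactness, there is $c>0$ such that $|\dot y_k(t)|\ge c$ whenever $|y_k(t)-s_0|\le c$ and $|t|$ is large. Hence only finitely many real solutions $(k,t)$ of $y_k(t)=s_0$ are critical points.

Since $y$ is bounded on a strip, the branches through the other solutions are defined on a common disc around $s_0$, with uniformly bounded derivatives. For each $k$, the distances between their times $\tau_a(s_0)$ are bounded below. Moreover $\psi$ decays exponentially in the strip, by Gronwall's inequality. The contribution of these branches to \eqref{eq:density} therefore converges to a function $R$ that is holomorphic on the whole disc. For real $s$ close to $s_0$, all the remaining real solutions of $y_k(t)=s$ lie near the critical points.

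Fix a critical point of $y_i$ at the level $s_0$, and a side of $s_0$ on which $y_i$ takes values near that point. Suppose that the functional vanishes. Then, on that side,
\begin{equation}\label{eq:singular}
 \sum_{a\in\mathcal B}\epsilon_a\,\frac{\psi_{i_a}}{\dot y_{i_a}}\circ\tau_a=-R .
\end{equation}
Here $\mathcal B$ is the finite set of all complex branches issuing from the critical points at the level $s_0$, and we put $\epsilon_a=0$ for the branches that are not real.

Continue \eqref{eq:singular} analytically once around $s_0$. The right-hand side is unchanged. The $m\ge2$ branches issuing from a zero of $y_k-s_0$ of multiplicity $m$ are permuted cyclically. Subtracting the two identities gives
\begin{equation}\label{eq:jump}
 \sum_{a\in\mathcal B}(\epsilon_a-\epsilon_{a^-})\,\frac{\psi_{i_a}}{\dot y_{i_a}}\circ\tau_a=0,
\end{equation}
where $a^-$ is the predecessor of $a$ in its cycle.

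At the chosen critical point, $\epsilon_a$ is not constant on the cycle. Indeed, if $m$ is even there are two real branches with opposite signs, and if $m$ is odd exactly one branch is real. So a branch of $y_i$ has a nonzero coefficient in \eqref{eq:jump}. The branches in $\mathcal B$ have real limits as $s\to s_0$, so a constant as in \eqref{eq:sep} would be real. Since $x$ is not periodic, $\mathcal B$ is separated. This contradicts Lemma~\ref{lem:norelation}.
\end{proof}

We now turn to Floquet multipliers. Let $x$ have minimal period $T$, and put $M=\Phi(T,0)$. Call $x$ \emph{nondegenerate} if $1$ is an algebraically simple eigenvalue of $M$. In this case $x$ has a smooth continuation when $\sigma$ is perturbed. Suppose that $m\ge1$ other eigenvalues, counted with multiplicity, lie on the unit circle. Let $L$ be the logarithm of the modulus of the product of the $m$ multipliers that continue them. It is a smooth function of the parameters.

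\begin{proposition}\label{prop:floquet}
Assume \textup{(H)}, and let the network have no nontrivial symmetry. In the situation just described, the derivative of $L$ is nonzero in the direction of some $h_k$.
\end{proposition}

\begin{proof}
Let $\Pi(0)$ be the spectral projector of $M$ for the $m$ eigenvalues, and put $\Pi(t)=\Phi(t,0)\Pi(0)\Phi(0,t)$. Since $M=e^{-T}\Id$ on $\ker W$, the operator $\Pi$ induces a projector of rank $m$ on $V$, with $\Pi u=0$. In particular $d\ge m+1\geq2$. Put $q_{ij}=\ell_i(\Pi e_j)$.

\emph{Step 1. The derivative of $L$.} Replace $\sigma$ by $\sigma+\varepsilon h$, and multiply the vector field by $T_\varepsilon/T$ so that the period remains $T$. Let $\xi(t)$ and $\nu$ be the derivatives at $\varepsilon=0$ of the orbit and of this factor. We keep the initial point on a fixed transverse hyperplane. Then
\[
 \xi(t)=\Phi(t,0)\xi(0)+\nu\,t\,\dot x(t)+\int_0^t\Phi(t,t')h(y(t'))\,dt'.
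\]
By nondegeneracy, the condition $\xi(T)=\xi(0)$ determines $\xi(0)$ and $\nu$ as linear functions of $\int_0^T\Phi(T,t)h(y(t))\,dt$. The variation of the Jacobian is
\[
 \delta A=\nu A+\diag_k\bigl(h'(y_k)+\sigma''(y_k)\,\ell_k\xi\bigr)W,
\]
and $\delta L=\tr(\Pi(0)M^{-1}\delta M)=\int_0^T\tr(\Pi\,\delta A)\,dt$. Inserting $\xi$ and exchanging the order of integration, we obtain
\begin{equation}\label{eq:dL}
 \delta L=\int_0^T\sum_k\bigl[q_{kk}\,h'(y_k)+\eta_k\,h(y_k)\bigr]dt .
\end{equation}
The row vector $\eta$ does not depend on $h$. It is the sum of an adjoint solution and of $\int_t^T\zeta(t')\Phi(t',t)\,dt'$, where $\zeta=\sum_jq_{jj}\sigma''(y_j)\ell_j$. Thus $\dot\eta=-\eta A-\zeta$, and $\eta$ has order $1$.

\emph{Step 2. A polynomial identity.} Suppose that \eqref{eq:dL} vanishes for all $h_k$, and hence for all smooth $h$. Fix any population $i$ and a partner $j$. Choose a value of $y_i$ that is regular for all $y_k$ and differs from all $y_k(0)$. The real branches through this level with values in $(0,T)$ form a separated family. Taking $h$ supported near this level and integrating by parts, we get
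\[
 \sum_a\epsilon_aF_{i_a}\circ\tau_a=0,\qquad
 F_k:=\frac{\eta_k}{\dot y_k}-\frac{\dot q_{kk}}{\dot y_k^2}+\frac{q_{kk}\ddot y_k}{\dot y_k^3}.
\]
From $\dot\Pi=[A,\Pi]$ we have $\dot q_{kk}=\sum_l(W_{kl}q_{lk}-W_{lk}q_{kl})\sigma'(y_l)$. Up to functions of order $1$, therefore,
\[
 \dot F_k=\frac1{\dot y_k^3}\sum_l\Bigl[-W_{lk}q_{ll}\,\dot y_k^2-(W_{kl}q_{lk}-W_{lk}q_{kl})\,\dot y_k\dot y_l+W_{kl}q_{kk}\,\dot y_l^2\Bigr]\sigma''(y_l).
\]
The bracket equals $\Lambda_{kl}(\Pi S_{kl}u,u)$. Write $S=S_{ij}$ and $\Lambda=\Lambda_{ij}$. Lemma~\ref{lem:local} with $r=2$ and Lemma~\ref{lem:lie}(iii) give
\begin{equation}\label{eq:proj}
 \Lambda\bigl(g\Pi g^{-1}S\,gu,\;gu\bigr)=0\qquad\text{for all }g\in G\text{ and all }t.
\end{equation}

\emph{Step 3. The case $m=d-1$.} Here $\Pi$ is the identity modulo $u$. For $g=\Id$, \eqref{eq:proj} reads
\[
 0=\Lambda(Su,u)=W_{ij}W_{ii}\,\dot y_j^2-W_{ji}W_{jj}\,\dot y_i^2 .
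\]
By Lemma~\ref{lem:moving}, $W_{ii}=0$. Since $i$ was arbitrary, $A$ has trace $-d$ on $V$, and $M$ has determinant $e^{-dT}$ on $V$. This is impossible, because all $d$ eigenvalues of $M$ on $V$ have modulus one.

\emph{Step 4. The linear case with $m\le d-2$.} Since $d\ge3$, there is $v$ with $Sv\notin\C v$. Then $\ell_i(v)$ and $\ell_j(v)$ are not both zero, so $\Lambda(\cdot,v)$ is a nonzero linear form on $V/\C v$. The projectors of rank $m$ on this space span all its endomorphisms, because $1\le m<d-1$. Hence some projector $\Pi'$ of rank $m$ on $V$ satisfies $\Pi'v=0$ and $\Lambda(\Pi'Sv,v)\neq0$. There is $g\in SL(V)$ with $g\Pi(0)g^{-1}=\Pi'$ and $gu(0)\in\C v$. This contradicts \eqref{eq:proj}.

\emph{Step 5. The symplectic case with $m\le d-2$.} Here $d\ge4$, and we work at $t=0$. By \eqref{eq:sp} and \eqref{eq:witt}, identity \eqref{eq:proj} gives $\omega(w,\Pi w)=0$ for all $w\in u^\perp$.

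Since $\omega(M\cdot,M\cdot)=e^{-2T}\omega$, the generalized eigenspaces $E_\mu$ and $E_{\mu'}$ of $M$ are orthogonal unless $\mu\mu'=e^{-2T}$. Take an eigenvalue $\mu\ne1$ of modulus one, and vectors $v_1\in E_\mu$ and $v_2\in E_{e^{-2T}/\mu}$ with $\omega(v_2,v_1)\ne0$. Both are orthogonal to $u\in E_1$. For $w=v_1+v_2$ we find $\omega(w,\Pi w)=\omega(v_2,v_1)\neq0$, a contradiction.
\end{proof}

\section{Absence of heteroclinic cycles without synchrony}\label{sec:main}

\subsection{Connections between equilibria}

We can now state the first main result.

\begin{theorem}\label{thm:cycles}
Let $(W,b)$ be any network. Almost surely, all equilibria of \eqref{eq:NF} are hyperbolic and the following hold.
\begin{enumerate}
\item Every heteroclinic cycle has a connection contained in a synchrony subspace.
\item If $W$ is irreducible, every connection between equilibria is transverse or is contained in a synchrony subspace.
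\end{enumerate}
In particular, a network with robust heteroclinic cycles has a synchrony subspace.
\end{theorem}

\begin{proof}
Hyperbolicity is Proposition~\ref{prop:sync}(i), and the last sentence follows from (i) and Lemma~\ref{lem:dense}.

\emph{Step 1.} Consider a network whose populations split into two sets $R$ and $C$, with $W_{RC}=0$ and $W_{CC}$ irreducible. The set $R$ may be empty. We claim that, almost surely, a connection between equilibria is transverse if $x_R$ is constant along it and the $y_k$, $k\in C$, are pairwise distinct.

We may assume that $\sigma$ is free and that all equilibria are hyperbolic. The component $x_C$ satisfies (H) for the network $(W_{CC},\,b_C+W_{CR}x_R)$. This bias depends on $\sigma$, which is harmless because Proposition~\ref{prop:melnikov} holds for all biases.

Let $\psi=(\psi_R,\psi_C)\ne0$ be an exponentially decaying adjoint solution. Then $\psi_C$ is an adjoint solution along $x_C$. It is nonzero, since otherwise $\psi_R$ would be a nonzero bounded solution of a hyperbolic linear equation with constant coefficients. Apply Proposition~\ref{prop:melnikov}(b), with $h$ vanishing at the values $y_k$, $k\in R$. It shows that $\int\psi\,h(y)\,dt\ne0$ for some $h$, and hence for some $h_k$.

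These are the integrals \eqref{eq:melnikov}. The solutions $\psi$ form a finite-dimensional space, so finitely many $h_k$ serve all of them. The claim follows from (T). Taking $R$ empty and using Proposition~\ref{prop:sync}(ii) proves (ii).

\emph{Step 2.} Call a set of populations closed if it receives no edge from outside. Each closed set is a network in its own right. Almost surely, hyperbolicity and Step~1 hold for all of these finitely many networks.

Suppose that a heteroclinic cycle has no connection in a synchrony subspace. By Proposition~\ref{prop:sync}(ii), the inputs are pairwise distinct along each connection. Let $U$ be a minimal closed set such that $x_U$ is not constant on the cycle, and choose $i\in U$ with $x_i$ not constant. By minimality, $U$ consists of $i$ and the populations from which $i$ can be reached. Let $C$ be the strongly connected component of $i$. Then $R=U\setminus C$ is closed, so $x_R$ is constant on the cycle.

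Project the cycle to the coordinates in $U$ and discard the connections that become constant. What remains is a heteroclinic cycle of the network $U$. All its connections are transverse by Step~1, which contradicts \eqref{eq:index}.
\end{proof}

\begin{remark}
The sequences considered in \cite{AZR,BGP} are built from saddles of index one. If $W$ is irreducible, part (ii) and \eqref{eq:index} show that, almost surely, \emph{every} connection between two such saddles lies in a synchrony subspace. This holds whether or not the sequence closes up.
\end{remark}

\subsection{Periodic orbits and the Kupka--Smale property}

\begin{theorem}\label{thm:KS}
Let $W$ be irreducible, and assume that $(W,b)$ has no synchrony subspace. Then \eqref{eq:NF} is almost surely Kupka--Smale.
\end{theorem}

\begin{corollary}\label{cor:generic}
\leavevmode
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{thm:KS}, the sigmoids for which \eqref{eq:NF} is Kupka--Smale form a residual subset of $\mathcal A^r$, for every $1\le r\le\infty$.
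\item Almost surely, \eqref{eq:NF} is Kupka--Smale for every $n$ and Lebesgue almost every $(W,b)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), density follows from Lemma~\ref{lem:dense}. The Kupka--Smale property is a countable intersection of $C^1$-open conditions, obtained by bounding the periods and restricting to compact pieces of the invariant manifolds \cite[Chapter~3]{PdM}. This part of the classical proof applies here because, locally in $\sigma$, all bounded solutions lie in a fixed cube on whose boundary $f$ points inward. For (ii), almost every network has nonzero weights and pairwise distinct biases, and we apply Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KS}]
By Lemma~\ref{lem:free} and Proposition~\ref{prop:sync}, we may assume that every nonconstant bounded solution satisfies (H). The network has no nontrivial symmetry. Equilibria and the connections between them are covered by Theorem~\ref{thm:cycles}.

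\emph{Step 1. Periodic orbits are nondegenerate.} Let $\varphi_t$ be the flow, and consider the equation $\varphi_T(x_0)-x_0=0$ in the unknowns $(x_0,T)$. At a periodic orbit of minimal period $T$, the derivative in $(x_0,T)$ is onto exactly when the orbit is nondegenerate.

A covector $\lambda\ne0$ that annihilates the image of this derivative satisfies $\lambda M=\lambda$ and $\lambda\dot x(0)=0$. Then $\psi(t)=\lambda\Phi(T,t)$ is a periodic adjoint solution annihilating $\dot x$, and is therefore normal. The pairing of $\lambda$ with the derivative in $\theta_k$ is $\int_0^T\psi\,h_k(y)\,dt$. By Proposition~\ref{prop:melnikov}(a), this is nonzero for some $k$. So the full derivative is onto, and (T) shows that almost surely all periodic orbits are nondegenerate.

\emph{Step 2. Periodic orbits are hyperbolic.} Fix $m\ge1$ and $K$. Consider the nondegenerate periodic orbits that have exactly $m$ further multipliers on the unit circle and satisfy $\partial L/\partial\theta_k\ne0$ for some $k\le K$. Work in a slice, with variables $(x_0,T,\theta_0,\dots,\theta_K)$. Near one such orbit, every other one is its continuation and satisfies $L=0$. The corresponding parameters therefore lie in a hypersurface. Countably many such neighborhoods suffice, so almost surely no such orbit exists. By Proposition~\ref{prop:floquet}, every nondegenerate orbit that is not hyperbolic is of this kind for some $m$ and $K$.

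\emph{Step 3. Critical values along connections.} We claim that, almost surely, no input $y_i$ along a connection has $n+2$ critical points at the same level. Consider the $n+2$ equations
\[
 y_i(t_l)-s=0,\qquad l=1,\dots,n+2,
\]
in the unknowns $x(0)$, $s$ and $0<t_1<\dots<t_{n+2}$. At a solution where all $t_l$ are critical points, the derivative in the unknowns has rank at most $n+1$, so the solution is not transverse.

Suppose that such a solution lies on a connection. The pairing of a covector $\lambda\ne0$ with the derivative in $\theta_k$ is
\[
 \int_0^{t_{n+2}}\psi\,h_k(y)\,dt,\qquad\psi(t)=\sum_{l:\,t_l>t}\lambda_l\,\ell_i\,\Phi(t_l,t).
\]
Each summand is normal, because $\ell_i\dot x(t_l)=\dot y_i(t_l)=0$. Moreover $\psi\neq0$ just before the last time $t_l$ with $\lambda_l\ne0$. By Proposition~\ref{prop:melnikov}(a), the derivative in the $\theta_k$ is onto. The claim follows from (T).

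\emph{Step 4. Connections with a periodic end.} By Lemma~\ref{lem:moving}, no input is constant on a periodic orbit. Along a connection with a periodic end, each $y_i$ therefore has infinitely many critical points. By Step~3 it has infinitely many critical values. Proposition~\ref{prop:melnikov}(c) now shows that Melnikov's criterion \eqref{eq:melnikov} holds with finitely many $\theta_k$. By (T), almost surely all these connections are transverse.
\end{proof}

\section{Case study: a cycle of three cognitive states}\label{sec:case}

\subsection{Three inhibitory populations}

In \cite[Remark~3.8]{BGP}, cycles are excluded from an inhibitory three-cluster model under the assumption that it has an equilibrium on each coordinate axis. The biases in that model are equal, so synchrony subspaces may be present. They are not sufficient for a robust cycle, wherever the equilibria lie.

\begin{corollary}\label{cor:three}
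A network with $n=3$ and $W_{ij}<0$ for $i\ne j$ has no robust heteroclinic cycles.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dense}, it suffices to exclude cycles almost surely, under the assumption $\sigma'>0$. The network and all its quotients are irreducible. By Theorem~\ref{thm:cycles}(ii), every connection between equilibria is transverse within the smallest synchrony subspace $\Delta$ containing it, where $\Delta=\R^3$ if there is none. So it lowers the index computed within $\Delta$.

Suppose that the diagonal is a synchrony subspace and contains both ends of a connection. At each end the Jacobian is $-\Id+\gamma W$ with a scalar slope $\gamma>0$. Its indices on $\Delta$ and on $\R^3/\Delta$ are nondecreasing functions of $\gamma$. The first drops along the connection, so the slope decreases, and the total index drops as well.

Thus a connection lowers the total index if $\Delta$ is the diagonal or $\R^3$. If $\Delta$ is a plane, the total index cannot increase. It stays the same only if the eigenvalue transverse to $\Delta$ is negative at the start and positive at the end. All connections of a cycle must be of this last kind, so consecutive ones lie in different synchrony planes. Two such planes meet in the diagonal, which is then a synchrony subspace and contains all equilibria of the cycle. This contradicts the preceding paragraph.
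\end{proof}

\subsection{Exact cycles with pairs of identical populations}

The target dynamics of \cite[Section~5.1]{BGP} is the Lotka--Volterra system
\begin{equation}\label{eq:LV}
 \dot X_k=X_k\Bigl(1-\sum_j\rho_{kj}X_j\Bigr)
\end{equation}
with three species. With indices modulo $3$, $a_j>0$ and $0<\lambda_u^j<\lambda_s<1$, its coefficients are
\begin{equation}\label{eq:rho}
 \rho_{jj}=\frac1{a_j},\qquad\rho_{j+1,j}=\frac{1-\lambda_u^j}{a_j},\qquad\rho_{j+2,j}=\frac{1+\lambda_s}{a_j}.
\end{equation}
By \cite[Proposition~5.2]{BGP} and its proof, the equilibrium on the $i$-th axis has eigenvalues $-1$, $-\lambda_s$ and $\lambda_u^i$. Its unstable branch in the positive octant lies in $\{X_{i+2}=0\}$ and converges to the equilibrium on the next axis, which is a sink within that plane.

We represent each species by two identical populations near a pitchfork bifurcation. Reductions of this kind are classical for neural networks \cite{HI}, and the resulting cycle is of Guckenheimer--Holmes type \cite{GH}. What has to be checked is that every smooth sigmoid produces the required coefficients with inhibitory weights.

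\begin{theorem}\label{thm:six}
Let $\sigma\in\mathcal A^\infty$, and let $\rho$ be a $Q\times Q$ matrix with positive entries. There are networks $(W_\varepsilon,b)$ of $2Q$ populations, with negative weights between distinct populations and, if $\sigma(0)=0$, with positive biases, such that the following hold for small $\varepsilon>0$.
\begin{enumerate}
\item System \eqref{eq:NF} has a locally invariant, locally attracting manifold of dimension $Q$. On it, after rescaling space and time,
\begin{equation}\label{eq:Z}
 \dot Z_k=\tfrac12Z_k\Bigl(1-\sum_j\rho_{kj}Z_j^2+O(\varepsilon)\Bigr),
\end{equation}
with the remainder estimated in $C^1$ on compact sets. For $\varepsilon=0$, the variables $X_k=Z_k^2$ solve \eqref{eq:LV}.
\item Let $Q=3$ and let $\rho$ be given by \eqref{eq:rho}. For all sigmoids in a neighborhood of $\sigma$ in $\mathcal A^1$, depending on $\varepsilon$, the network has six hyperbolic saddles $p_i^\pm$ of index one. The two branches of $W^u(p_i^\pm)$ converge to $p_{i+1}^+$ and $p_{i+1}^-$. The union $\Gamma$ of these saddles and connections is asymptotically stable in $\R^6$.
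\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. The network.} By Section~\ref{sec:S1}, there is $s_0>0$ at which the derivatives $\gamma_l=\sigma^{(l)}(s_0)$ satisfy $0<\gamma_1\gamma_3<3\gamma_2^2$. For a small $\delta>0$, set
\[
 \beta=1-\frac{\gamma_1\gamma_3}{3\gamma_2^2}\in(0,1),\qquad
 D=\beta\Id-\delta\rho,\qquad B=\frac{\Id-D^{-1}}{\gamma_1},\qquad\mu=\frac{1+\varepsilon}{\gamma_1}.
\]
We have $\gamma_1B=(1-\beta^{-1})\Id-\delta\beta^{-2}\rho+O(\delta^2)$. Fix $\delta$ so small that all entries of $B$ are negative and all eigenvalues of $D$ have positive real part.

Index the populations by $(k,\pm)$. For signs $\epsilon,\epsilon'$, put
\[
 W_{(k,\epsilon),(j,\epsilon')}=\tfrac12\bigl(B_{kj}+\epsilon\epsilon'\mu\,\delta_{kj}\bigr),\qquad
 b_{(k,\pm)}=s_0-\sigma(s_0)\sum_jB_{kj}.
\]
These weights and biases have the stated signs. Write $x_{(k,\pm)}=\sigma(s_0)+m_k\pm z_k$ and $v_k=s_0+(Bm)_k$. Then \eqref{eq:NF} becomes
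\begin{equation}\label{eq:mz}
\begin{aligned}
 \dot m_k&=-m_k-\sigma(s_0)+\tfrac12\bigl[\sigma(v_k+\mu z_k)+\sigma(v_k-\mu z_k)\bigr],\\
 \dot z_k&=-z_k+\tfrac12\bigl[\sigma(v_k+\mu z_k)-\sigma(v_k-\mu z_k)\bigr].
\end{aligned}
\end{equation}
Each reflection $z_k\mapsto-z_k$ is a symmetry, and each hyperplane $H_k=\{z_k=0\}$ is a synchrony subspace.

\emph{Step 2. Reduction.} The origin is an equilibrium of \eqref{eq:mz}, with linearization $\dot m=-D^{-1}m$, $\dot z=\varepsilon z$. The center manifold theorem with parameter $\varepsilon$ gives an attracting manifold, of any prescribed finite smoothness, that is invariant under the reflections. Writing $z^2=(z_k^2)_k$, it has the form
\begin{equation}\label{eq:cm}
 m=\frac{\gamma_2}{2\gamma_1^2}\,Dz^2+O\bigl(\varepsilon|z|^2+|z|^4\bigr).
\end{equation}
On this manifold,
\[
 \dot z_k=z_k\Bigl(\varepsilon+\frac{\gamma_2}{\gamma_1}(Bm)_k+\frac{\gamma_3}{6\gamma_1^3}z_k^2+O\bigl(\varepsilon|z|^2+|z|^4\bigr)\Bigr).
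\]
Since $\gamma_1BD=D-\Id$, the quadratic terms in the bracket add up to
\[
 \frac{\gamma_2^2}{2\gamma_1^4}\bigl((D-\beta\Id)z^2\bigr)_k=-c\,(\rho z^2)_k,\qquad c:=\frac{\delta\gamma_2^2}{2\gamma_1^4}>0 .
\]
Setting $z=\sqrt{\varepsilon/c}\,Z$ and using the time $2\varepsilon t$ gives \eqref{eq:Z}.

\emph{Step 3. The cycles.} Let $\rho$ be given by \eqref{eq:rho}. For $\varepsilon=0$, system \eqref{eq:Z} has two saddles on each axis, joined as described in (ii). The saddles on the $i$-th axis lie in $H_{i+1}\cap H_{i+2}$. Their unstable manifolds lie in $H_{i+2}$ and converge to sinks of the flow in $H_{i+2}$.

This configuration persists under $C^1$-small perturbations that leave the $H_k$ invariant. So it is present in \eqref{eq:Z} for small $\varepsilon>0$. It is then present in \eqref{eq:mz}, since the directions normal to the center manifold are stable. Finally, it persists when $\sigma$ is perturbed in $\mathcal A^1$, because synchrony subspaces are invariant for every activation function. Asymptotic stability is proved in Section~\ref{sec:S2}.
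\end{proof}

\begin{remark}
By \eqref{eq:cm}, the Lotka--Volterra variables $X_k$ are, up to $O(\varepsilon)$, affine functions of the mean activities of the pairs. They are thus aggregated variables, as in \cite{BGP}. The networks of $90$ populations trained there show a periodic orbit in place of the cycle. Theorem~\ref{thm:cycles} shows that a network with pairwise distinct biases cannot have a robust cycle, however large it is and however accurately it approximates the target.
\end{remark}

\section{Summary and conclusions}

A heteroclinic cycle between equilibria of a discrete neural field can withstand all small changes of the activation function only if the network has a synchrony subspace. For an irreducible network without such subspaces, changing this one scalar function already yields the full Kupka--Smale property. Conversely, pairs of identical inhibitory populations produce exact, attracting and robust cycles for every smooth sigmoid. A neural-field model that relies on exact heteroclinic connections therefore depends either on an exact balance in its wiring or on an exceptional activation function.

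Two questions are not settled here. We have not proved the Kupka--Smale property for reducible networks, although Theorem~\ref{thm:cycles} covers their heteroclinic cycles. We also do not know whether the conclusion of Corollary~\ref{cor:generic}(ii) holds for $\sigma=\tanh$ itself. This function satisfies an algebraic differential equation and is not free, so it would need a different argument.

\clearpage
\begin{center}{\LARGE\bfseries Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\section{Choice of the operating point}\label{sec:S1}

Let $\sigma\in\mathcal A^\infty$. Since $\sigma$ is bounded and $\sigma'>0$, we have $\sigma''<0$ at arbitrarily large points. So the set $\{s>0:\sigma''(s)<0\}$ has a component $J$ that is either unbounded, or bounded with $\sigma''=0$ at both ends. We need a point of $J$ at which $\chi=\sigma'\sigma'''/(\sigma'')^2$ lies in $(0,3)$. If there is none, then by continuity either $\chi\le0$ on all of $J$ or $\chi\ge3$ on all of $J$.

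If $J$ is bounded, $\sigma'''$ takes both signs on it, which excludes both alternatives. Let $J$ be unbounded. If $\chi\le0$, then $\sigma''$ is negative and nonincreasing, so $\sigma'$ eventually becomes negative. If $\chi\ge3$, then
\[
 \bigl((\sigma')^{-2}\bigr)''=-2(\sigma')^{-4}(\sigma'')^2(\chi-3)\le0 .
\]
Thus $(\sigma')^{-2}$ grows at most linearly, so $\sigma'$ is not integrable and $\sigma$ is unbounded. Both conclusions are impossible for a sigmoid. \qed

\section{Stability of the heteroclinic set}\label{sec:S2}

We complete the proof of Theorem~\ref{thm:six}(ii) with an average Lyapunov function, in the manner of \cite{Hofbauer}. For every $C^1$ sigmoid we can write $\dot z_k=z_kg_k(x)$, where $g_k$ is continuous in $x$ and in the sigmoid. By \eqref{eq:Z}, for the unperturbed sigmoid the function $g=g_1+g_2+g_3$ satisfies
\[
 g(p_i^\pm)=\varepsilon(\lambda_u^i-\lambda_s)+O(\varepsilon^2)<0 .
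\]
The strict inequality persists for nearby sigmoids. Orbits in $\Gamma$ spend a uniformly bounded time outside any given neighborhood of the saddles. Hence there are $T>0$ and a compact neighborhood $U$ of $\Gamma$ such that $\int_0^Tg(\varphi_t(x))\,dt\le-1$ for $x\in U$.

Along a backward orbit that stays in $U$, the bounded quantity $|z_1z_2z_3|$ is multiplied by at least $e$ over each time $T$. So it vanishes, and the orbit lies in some $H_k$. The set $\Gamma\cap H_k$ consists of two saddles, their unstable manifolds, and the two sinks of the flow in $H_k$ to which these converge. Choose small neighborhoods in $H_k$ of these four equilibria, positively invariant for the sinks. If $U$ is small, every point of $U\cap H_k$ outside the saddle neighborhoods enters a sink neighborhood within a bounded time. The backward orbit therefore remains eventually in the neighborhood of a single hyperbolic equilibrium. It lies in the unstable manifold of that equilibrium, and so in $\Gamma$.

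It follows that the compact sets $U_t=\{x:\varphi_{t'}(x)\in U\text{ for }-t\le t'\le0\}$ decrease to $\Gamma$ as $t\to\infty$. Let $U'$ be an open neighborhood of $\Gamma$ with closure in the interior of $U$, and choose $t$ with $U_t\subset U'$. An orbit starting close enough to $\Gamma$ stays in $U'$ up to time $t$. From then on it lies in $U_t\subset U'$ as long as it has not left $U$, so it never leaves. At each later time $t'$ it lies in $U_{t'}$, so it converges to $\Gamma$. \qed

\end{document}
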